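# On the Exact Cost of Dynamic Graph Regression under Rank-$K$ Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic graph regression, a changing graph is represented by an $n\times m$ matrix, and an exact least squares solution has to be kept current. Chehreghani showed that $O(nm)$ arithmetic operations per update suffice when each update has constant rank $K$. In this paper, we determine the cost for every $K$. Up to subpolynomial factors, it is the cost of multiplying an $n\times K$ matrix by a $K\times m$ matrix. The lower bound uses no conjecture. It holds for a single coordinate of the solution, and after pre-processing with unlimited time and memory. We prove the same bound for inserting $K$ nodes into a weighted undirected graph that is embedded by its adjacency matrix. It follows that the $O(nm)$ bound is optimal. For square embeddings and $K=n^\kappa$, update time $n^{2+o(1)}$ is possible if and only if $\kappa$ is at most the dual exponent of matrix multiplication.

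## 1 Introduction

Networks gain and lose nodes and edges, and a model fitted to a network has to follow these changes. In *dynamic graph regression*, a graph with $n$ nodes is represented by an $n\times m$ *matrix embedding* $M$, and the values measured at the nodes form a vector $b$. After every update of the graph, we want the minimum-norm solution $x=M^\dagger b$ of

$$\operatorname{argmin}_x\|Mx-b\|_2 .$$

Chehreghani [1] called an embedding *update-efficient* if, roughly, each graph update changes it by a matrix of constant rank $K$. For such embeddings, he showed that $x$ can be updated exactly with $O(nm)$ arithmetic operations. In particular, a node insertion costs $O(n^2)$ for the adjacency matrix.

This result could be improved by lowering the time or by letting $K$ grow. Large ranks occur when nodes arrive in batches or edges carry many weights, and the method of [1] then takes $O(Knm)$ time. Fast matrix multiplication gives a better bound. The question is whether anything else can help.

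There are two obstacles to a lower bound. First, an algorithm need not maintain $M^\dagger$. It returns only a vector, which is too short to contain a matrix product. Second, the largest matrix involved, the old embedding, is known in advance and can be pre-processed arbitrarily. The update itself consists of only $(n+m)K$ numbers.

We overcome both obstacles. Let $\underline{\mathrm R}(n,K,m)$ be the border rank of multiplying an $n\times K$ matrix by a $K\times m$ matrix.

- After a rank-$K$ update, computing *one coordinate* of $x$ takes $\Omega(\underline{\mathrm R}(n,K,m))$ operations, whatever has been stored beforehand. This is tight in the exponent for all shapes, and tight up to a constant factor for constant $K$ (Theorem 1).
- Inserting $K$ nodes takes $\Omega(\underline{\mathrm R}(n,K,n))$ operations for the adjacency matrix. This holds for almost every weighting of the complete graph, and under every norm (Theorem 2).
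- There are explicit embeddings for which a *single* graph update attains the first bound (Corollary 2).

The idea is as follows. A coordinate of $x$ has a pole where a certain $K\times K$ Schur complement $H$ is singular. So the denominator produced by any exact algorithm is an unknown multiple of $\det H$. We differentiate this denominator with respect to the *old* matrix, through the numbers stored by the pre-processing. Near a complex point where $H=0$, the derivative is dominated by the motion of $H$, and this motion contains the full rectangular product.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 treats embeddings of rank $K$ and gives the upper bound. Section 5 develops the lower bound method, and Section 6 applies it to graph regression. Section 7 concludes.

## 2 Related work

The algorithm of [1] uses the formulas of Greville [2] and Meyer [3]. Güttel et al. [4] gave a Woodbury formula for rank-$K$ updates of full-rank least squares problems. Our upper bound is a routine variant that also allows the rank of $M$ to change. For single-entry changes of a nonsingular matrix, subquadratic algorithms are known [5, 6]. Our bounds do not concern that case.

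Several lower bounds rest on the online matrix-vector conjecture or its hinted variants. Van den Brand et al. [6] proved such bounds for dynamic matrix inversion. Jiang et al. [7] proved a bound of $m^{2-o(1)}$ per row update, even for approximate regression. The hinted variants have since been refuted for thin hints [8].

Unconditional bounds that allow pre-processing usually count parameters. Winograd [9] obtained $\Omega(nm)$ for matrix-vector products. Frandsen et al. [10] obtained $\Omega(n)$ per entry change for several matrix problems. Frandsen and Sankowski [11] obtained $\Omega(n^2)$ per rank-one update of the characteristic polynomial. Our case $K=1$ is of this classical kind. Parameter counting cannot go beyond the number $nm$ of stored entries.

The closest work concerns static problems. Baur and Strassen [12] showed by differentiation that the determinant is as hard as matrix multiplication, and Bürgisser et al. [13] applied differential methods to further problems. Building on [14], Andrews [15] extended the hardness to every nonzero multiple of the determinant. We take from his work the idea that an unknown cofactor cannot hide a determinant near the zero matrix.

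Applied to the denominator of a solver, the theorem of Andrews gives $\Omega(\underline{\mathrm R}(K,K,K))$. We therefore claim no novelty for the case $K=m=n$. For $m=n$ and $K=n^\kappa$, these earlier methods together give the exponent $\max\{2,\kappa\omega\}$. We obtain the optimal exponent $\omega(1,\kappa,1)$, which is strictly larger whenever $\alpha<\kappa<1$. Here $\omega$, $\omega(1,\kappa,1)$ and $\alpha$ are the square, rectangular and dual exponents, defined in Section 3.

Recent work gives $\omega\le 9/4$ [18] and $\alpha\ge1/2$ [19, 20]. Thus the earlier methods give nothing superquadratic for $K\le n^{8/9}$. Matching lower bounds, giving $\omega=9/4$ and $\alpha=1/2$, have been announced (see [21] and the account in [22]). Our proofs use none of these values.

## 3 Preliminaries

We write $A^\top$ for the transpose, without conjugation, $A^\dagger$ for the pseudoinverse of a real matrix, and $\operatorname{col}A$ for the column space. The space of complex symmetric $k\times k$ matrices is $\mathcal S_k$. The determinant is an irreducible polynomial on it. The gradient $\nabla h$ of a function on $\mathcal S_k$ is the symmetric matrix with $dh[\Delta]=\operatorname{tr}(\nabla h\cdot\Delta)$.

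**The model.** As in [1], we count exact arithmetic operations. An *update algorithm* first stores any finite or countable list of real numbers, depending arbitrarily on the old instance. It then receives the update as a real vector $u$. It applies $+,-,\times,/$ to stored numbers, entries of $u$ and earlier results. Its *cost* is the number of these operations. The choice of operations may depend on $u$ in any way, so comparisons and table lookups are free.

For a rational function $f(u)$, let $L(f)$ be the least length of a straight-line program that computes $f$ using arbitrary complex constants.

**Remark 1.** A correct update algorithm for $f$ has cost at least $L(f)$ for almost every $u$. Indeed, it can execute only countably many straight-line programs. One that is shorter than $L(f)$ computes a different rational function, so it is correct only on a null set. The same holds for randomized algorithms, by fixing the random choices and using Fubini's theorem. Work done during earlier updates counts as pre-processing.

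**Matrix multiplication.** Consider the trilinear form

$$\operatorname{tr}(X^\top EW),\qquad X\in\mathbb C^{a\times k},\quad E\in\mathbb C^{a\times c},\quad W\in\mathbb C^{c\times k}.$$

Its border rank $\underline{\mathrm R}(a,k,c)$ is the least $s$ such that it is a limit of tensors of rank at most $s$. We use the following standard facts [16, 17]. In (F3) and (F4), programs have no divisions, and linear combinations are free.

- **(F1)** $\underline{\mathrm R}$ is symmetric and nondecreasing in its arguments. Also $\underline{\mathrm R}(a,k,c)\ge ac$, and $\underline{\mathrm R}(sa,sk,sc)\le s^3\,\underline{\mathrm R}(a,k,c)$ for positive integers $s$.
- **(F2)** Fix $\kappa,\mu\ge0$. For a matrix product with dimensions $n,\lceil n^\kappa\rceil,\lceil n^\mu\rceil$, in any order, both the border rank and the number of real arithmetic operations needed are $n^{\omega(1,\kappa,\mu)+o(1)}$. We put $\omega=\omega(1,1,1)$ and $\alpha=\max\{\kappa:\omega(1,\kappa,1)=2\}$.
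- **(F3)** If a polynomial is computed with $s$ multiplications, then all its first partial derivatives can be computed with $3s$ multiplications [12].
- **(F4)** If polynomials in $(X,W)$ are computed with $s$ multiplications, then their parts that are bilinear in $(X,W)$ form a tensor of rank at most $2s$.

For (F4), note that the bilinear part of a product $PQ$ is $P(0)Q_{XW}+Q(0)P_{XW}+P_XQ_W+Q_XP_W$. So each multiplication contributes two new products of linear forms.

**Linear algebra.** A subspace is *isotropic* for a symmetric bilinear form if the form vanishes identically on it.

- **(F5)** A complex space of dimension at least $2a$, where $a\ge1$, has an isotropic subspace of dimension $a$. If the form is nondegenerate, these subspaces span the whole space. To see this, diagonalize the form and pair orthonormal vectors as $v\pm iv'$.
- **(F6)** If $S$ has independent columns and $\operatorname{col}S\cap\operatorname{col}P=0$, then some $S'$ satisfies $S'^\top S=I$ and $S'^\top P=0$.

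## 4 Update-efficient matrix embeddings of rank $K$

We use the notion of [1], without requiring that $K$ be constant.

**Definition 1.** A matrix embedding $M$ has *update rank* $K$ if each of the following changes it by a matrix $CD^\top$, where $C$ and $D$ have $K$ columns:

1. inserting, deleting or reweighting an edge;
2. inserting a node or deleting the last node, which may also add or remove one row and one column;
3. exchanging a node with the last node.

The columns of $C$ and $D$ are the *update vectors*. They are given to the algorithm, and we do not charge for producing them.

**Lemma 1.** *Let $K\le\min(n,m)$. Given real matrices $M$, $M^\dagger$, $C$ and $D$, we can compute $M'=M+CD^\top$ and $M'^\dagger$ using:*

- *$O(1)$ matrix products with dimensions $O(n),O(K),O(m)$, in some order;*
- *one consistent linear system with $O(K)$ equations, unknowns and right-hand sides;*
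- *$O(nm)$ further operations.*

*Proof.* Put

$$S=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\quad F=\begin{pmatrix}C&0\\0&D\end{pmatrix},\quad J=\begin{pmatrix}0&I_K\\I_K&0\end{pmatrix},\quad S'=S+FJF^\top .$$

The off-diagonal blocks of $S^\dagger$ are $M^\dagger$ and its transpose, and the lower left block of $S'^\dagger$ is $M'^\dagger$. By the spectral theorem,

$$N(t)=(S-tI)^{-1}=\sum_{j\ge-1}N_jt^j,\qquad N_{-1}=SS^\dagger-I,\quad N_j=(S^\dagger)^{j+1}\ \ (j\ge0).$$

The same holds for $N'(t)=(S'-tI)^{-1}$. With $\Psi=J+F^\top NF$, the Woodbury identity gives

$$N'=N-NF\Psi^{-1}F^\top N,\qquad \Psi^{-1}=J-JF^\top N'FJ .$$

Hence $\Psi$ and $\Psi^{-1}=\sum_j\Theta_jt^j$ have at most simple poles at $0$. Comparing constant terms,

$$S'^\dagger=S^\dagger-\sum_{\substack{i+j+l=0\\-1\le i,j,l\le2}}(N_iF)\,\Theta_j\,(N_lF)^\top. \tag{1}$$

We compute $N_jF$ for $j\le4$ by repeated multiplication with $S$ and $S^\dagger$. This gives the coefficients of $\Psi$ up to $t^4$. We then solve the linear system $\Psi\widetilde\Theta=I+O(t^4)$ for $\widetilde\Theta=\sum_{j=-1}^4\widetilde\Theta_jt^j$.

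The truncation of $\Psi^{-1}$ is a solution. Every solution satisfies $\widetilde\Theta-\Psi^{-1}=\Psi^{-1}O(t^4)=O(t^3)$, so it gives $\Theta_{-1},\dots,\Theta_2$. Finally, we evaluate the lower left block of (1). ∎

The linear system costs $O(K^{\omega+\varepsilon})$ operations for any fixed $\varepsilon>0$ [16, Ch. 16]. Adding or removing a zero row or column only pads or trims the pseudoinverse. So Lemma 1 also covers the insertion and deletion of $O(K)$ rows and columns.

## 5 Determinantal singularities

In this section, we give conditions under which a rational function stays hard after pre-processing. We then verify them for two regression problems. The old instance is a point $\beta$ of a complex coordinate space $\mathcal B$, and the update is a point $u$ of another such space $\mathcal U$.

**Definition 2.** Let $\mathcal B'\subseteq\mathcal B$ be nonempty and Zariski open, and let

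$$f(\beta,u)=f_0+y^\top H^{-1}z .$$

Here $f_0\in\mathbb C$, $y,z\in\mathbb C^k$ and $H\in\mathcal S_k$ are polynomials in $u$ whose coefficients are regular functions on $\mathcal B'$. A *center* is a point of $\mathcal B'\times\mathcal U$ at which $H=0$, $y\ne0$, $z\ne0$, and $\partial_uH$ maps onto $\mathcal S_k$. We say that $f$ has an *$(a,k,c)$-singularity* if the following conditions hold.

1. For every $\beta\in\mathcal B'$ there is a center $(\beta,u)$.
2. For every center $(\beta_0,u_0)$ there are linear maps $\ell(X,W)\in\mathcal U$ and $e(E)\in\mathcal B$ such that, at all points $(\beta_0,u_0+\ell(X,W))$,
$$H=0,\qquad \partial_\beta H[e(E)]=X^\top EW+W^\top E^\top X .$$

The matrices $X,E,W$ have the sizes given in Section 3. The next lemma will let us handle the unknown cofactor.

**Lemma 2.** *If a nonzero polynomial $h$ on $\mathcal S_k$ is divisible by the determinant, then $\nabla h(H_0)$ is invertible for some $H_0$.*

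*Proof.* Write $h=h_1\cdot\det$. Let $H_0$ maximize $|h_1|$ over the matrices in $\mathcal S_k$ of operator norm at most $1$. By the Autonne–Takagi factorization, $H_0=Q\operatorname{diag}(\sigma)Q^\top$ with $Q$ unitary and $|\sigma_i|\le1$. Applying the maximum modulus principle to each $\sigma_i$ in turn, we may assume that all $|\sigma_i|=1$. Then $h(H_0)\ne0$.

Let $\xi$ be a unit vector, with conjugate transpose $\xi^*$. For $0\le t\le1$, put

$$H_t=(I-t\xi\xi^*)\,H_0\,(I-t\xi\xi^*)^\top .$$

This matrix is symmetric, has norm at most $1$, and has determinant $(1-t)^2\det H_0$. Hence $|h(H_t)|\le(1-t)^2|h(H_0)|$, so the derivative of $h(H_t)$ at $t=0$ is nonzero. This derivative equals $-2\,\xi^*H_0\nabla h(H_0)\,\xi$. Therefore $\nabla h(H_0)\xi\ne0$ for every unit vector $\xi$. ∎

**Lemma 3.** *If $f$ has an $(a,k,c)$-singularity, then for all $\beta$ outside a proper algebraic subset of $\mathcal B$,*

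$$L(f(\beta,\cdot))\ge\underline{\mathrm R}(a,k,c)/18 .$$

*Proof.* Suppose that $L(f(\beta,\cdot))\le T$ on a Zariski dense subset of $\mathcal B'$. It suffices to show that $\underline{\mathrm R}(a,k,c)\le18T$.

*Step 1: making the pre-processing holomorphic.* Take a program of length at most $T$ and replace its constants by indeterminates $\gamma=(\gamma_1,\gamma_2,\dots)$. Up to renaming, only finitely many programs arise in this way. Carry a numerator and a denominator through the program, without cancelling. This expresses its output as $p(\gamma,u)/q(\gamma,u)$, where the polynomials $p$ and $q$ are computed with at most $3T$ multiplications.

If the program with constants $\gamma$ computes $f(\beta,\cdot)$, then

$$q(\gamma,\cdot)\not\equiv0,\qquad q\cdot\big(f_0\det H+y^\top\operatorname{adj}(H)\,z\big)=p\cdot\det H\quad\text{for all }u. \tag{2}$$

The pairs $(\beta,\gamma)$ with $\beta\in\mathcal B'$ that satisfy (2) form a locally closed algebraic set. For one of the finitely many programs, an irreducible component of this set has dense projection to $\mathcal B$. By generic smoothness, the projection is a submersion at some smooth point. So it has a holomorphic section $\gamma(\beta)$ over an open ball $\mathcal O\subseteq\mathcal B'$. Put

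$$g(\beta,u)=q(\gamma(\beta),u).$$

This function is holomorphic on $\mathcal O\times\mathcal U$. By (2) and the identity theorem, it vanishes on no nonempty open set.

*Step 2: the leading form of $g$.* Choose a center over $\mathcal O$. Since $\partial_uH$ is onto, there are linear functions $w$ of $u$ such that $(\beta,w,H)$ are holomorphic coordinates near this center. In these coordinates, write

$$g=\sum_{j\ge d}g_j(\beta,w;H),\qquad g_d\not\equiv0,$$

where $g_j$ is a homogeneous polynomial of degree $j$ in $H$. All nearby points with $H=0$ are centers. Choose one of them, $(\beta_0,u_0)$, with coordinates $(\beta_0,w_0,0)$, such that $h=g_d(\beta_0,w_0;\cdot)$ is nonzero. Let $y_0,z_0$ be the values of $y,z$ there.

In (2), put $\gamma=\gamma(\beta_0)$, fix $(\beta_0,w_0)$, and expand in $H$. The terms of degree $d+k-1$ show that

$$\det H\quad\text{divides}\quad h(H)\cdot y_0^\top\operatorname{adj}(H)\,z_0 .$$

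The last factor has degree $k-1$. It is nonzero, because $y_0,z_0\ne0$ and $H^{-1}$ ranges over all invertible symmetric matrices. The determinant is irreducible of degree $k$, so it divides $h$. In particular $d\ge1$. By Lemma 2, there is an $H_0$ such that $Y=\nabla h(H_0)$ is invertible.

*Step 3: a derivative of small rank.* Take $\ell$ and $e$ from Definition 2 at $(\beta_0,u_0)$. Choose $v$ with $\partial_uH(\beta_0,u_0)[v]=H_0$. Put

$$\tilde u=u_0+\ell(X,W)+\varepsilon v,\qquad F_\varepsilon(X,E,W)=\partial_\beta g(\beta_0,\tilde u)[e(E)],$$

where the derivative is taken with $u$ fixed. By the definition of $g$,

$$F_\varepsilon=\sum_s\frac{\partial q}{\partial\gamma_s}\big(\gamma(\beta_0),\tilde u\big)\cdot d\gamma_s(\beta_0)[e(E)] .$$

The second factors are fixed linear forms in $E$. For fixed $\varepsilon$, the point $\tilde u$ is affine in $(X,W)$. So by (F3), the first factors can all be computed from $(X,W)$ with $9T$ multiplications. Let $\tau_\varepsilon$ be the part of $F_\varepsilon$ that is trilinear in $(X,E,W)$. By (F4), it has rank at most $18T$.

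*Step 4: the limit.* By condition 2, we have $H(\beta_0,\tilde u)=\varepsilon\widetilde H(X,W,\varepsilon)$ for a polynomial map $\widetilde H$, and $\widetilde H(0,0,0)=H_0$. Since $w$ depends only on $u$, the chain rule in the coordinates of Step 2 gives

$$F_\varepsilon=\sum_{j\ge d}\partial_\beta g_j[e(E)]+\sum_{j\ge d}\operatorname{tr}\big(\nabla g_j\cdot\partial_\beta H[e(E)]\big).$$

The derivatives of $g_j$ are evaluated at $(\beta_0,w(\tilde u);\varepsilon\widetilde H)$. By homogeneity, the $j$-th term of the first sum is divisible by $\varepsilon^j$, and that of the second sum by $\varepsilon^{j-1}$. Hence $\varepsilon^{1-d}F_\varepsilon$ is holomorphic in $(X,W,\varepsilon)$ near the origin. By condition 2, its value at $\varepsilon=0$ is

$$\operatorname{tr}\Big(\widetilde Y(X,W)\,\big(X^\top EW+W^\top E^\top X\big)\Big),$$

where $\widetilde Y$ is holomorphic and $\widetilde Y(0,0)=Y$. Taking trilinear parts, we obtain

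$$\lim_{\varepsilon\to0}\varepsilon^{1-d}\tau_\varepsilon=2\operatorname{tr}(X^\top EWY).$$

Since $Y$ is invertible, a change of the variables $W$ turns this into the matrix multiplication tensor. Thus $\underline{\mathrm R}(a,k,c)\le18T$. ∎

We first verify Definition 2 for appending $k$ columns to a regression problem.

**Lemma 4.** *Let $a,k,c\ge1$, $r\ge k+c$ and $n\ge r+2k+2a$. Let the old instance be an $n\times r$ matrix $B$, and the update an $n\times k$ matrix $U$. The rational function that equals $([B\ \ U]^\dagger)_{11}$ on real matrices of full column rank has an $(a,k,c)$-singularity.*

*Proof.* Put

$$J=(B^\top B)^{-1}B^\top,\quad \Pi=I-BJ,\quad C=JU,\quad R=\Pi U,\quad H=R^\top R .$$

Let $\mathcal B'$ be the set where $B^\top B$ is invertible and $\Pi_{11}\ne0$. The equation $U=BC+R$ identifies $U$ with a pair $(C,R)$ that is subject only to $B^\top R=0$. The normal equations give

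$$[B\ \ U]^\dagger=\begin{pmatrix}J-CH^{-1}R^\top\\ H^{-1}R^\top\end{pmatrix}.$$

So the function has the required form, with $f_0=J_{11}$, $y=-C^\top e_1$ and $z=R^\top e_1$. Differentiating $R=U-BC$ and using $B^\top R=0$, we get

$$\partial_UH[\Delta]=R^\top\Delta+\Delta^\top R,\qquad \partial_BH[\Delta]=-R^\top\Delta C-C^\top\Delta^\top R. \tag{3}$$

*Condition 1.* The standard bilinear form is nondegenerate on $\ker B^\top$, which has dimension $n-r\ge2k$. The first coordinate is not identically zero on this space, since $\Pi_{11}\ne0$. By (F5), we can choose $R$ of rank $k$ with $B^\top R=0$, $R^\top R=0$ and a nonzero first row. Choose any $C$ with a nonzero first row. Since $R$ has rank $k$, the first map in (3) is onto, so this is a center.

*Condition 2.* Let $B_0,C_0,R_0$ be the values at a center. The space $\ker B_0^\top\cap\ker R_0^\top$ has a subspace of dimension $n-r-2k\ge2a$ that meets $\operatorname{col}R_0$ only in $0$. Let the $a$ columns of $S$ be a basis of an isotropic subspace inside it. Since $r\ge k+c$, there is also an $r\times c$ matrix $Q$ of rank $c$ with $\operatorname{col}Q\cap\operatorname{col}C_0=0$. By (F6), choose $S',Q'$ with

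$$S'^\top S=I,\quad S'^\top R_0=0,\quad Q'^\top Q=I,\quad Q'^\top C_0=0 .$$

Put $\ell(X,W)=SX+B_0QW$ and $e(E)=-S'EQ'^\top$. Along $\ell$, we have $R=R_0+SX$ and $C=C_0+QW$. Hence $R^\top R=0$ and $-R^\top e(E)\,C=X^\top EW$. Now apply (3). ∎

Next we consider inserting $k$ nodes into an undirected graph without loops.

**Lemma 5.** *Let $a,k\ge1$ and $n\ge4k+6a$. Let*

$$A=\begin{pmatrix}B&U\\U^\top&Z\end{pmatrix},$$

*where $B$ and $Z$ are symmetric with zero diagonal, of orders $n$ and $k$. With old instance $B$ and update $(U,Z)$, the function $(A^{-1})_{11}$ has an $(a,k,a)$-singularity.*

*Proof.* Let $\mathcal B'$ consist of the invertible $B$. It contains the adjacency matrix of the unweighted complete graph. Put $P=B^{-1}U$ and $H=Z-P^\top BP$. By block inversion,

$$(A^{-1})_{11}=(B^{-1})_{11}+y^\top H^{-1}y,\qquad y=P^\top e_1 .$$

Moreover,

$$\partial_UH[\Delta]=-P^\top\Delta-\Delta^\top P,\qquad \partial_BH[\Delta]=P^\top\Delta P. \tag{4}$$

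*Condition 1.* Apply (F5) to the form with matrix $B$. It gives $P$ of rank $k$ with $P^\top BP=0$ and a nonzero first row. By (4), the update $U=BP$, $Z=0$ gives a center.

*Condition 2.* Let $B_0,P_0$ be the values at a center. Split $\mathbb C^n$ into two coordinate subspaces $V_1,V_2$, each of dimension at least $2k+3a$. Write $P_0=P_1+P_2$ accordingly. For $i=1,2$, we choose an $n\times a$ matrix $S_i$ of rank $a$, with columns in $V_i$, such that

$$P_0^\top B_0S_i=0,\qquad \operatorname{col}S_i\cap\operatorname{col}P_i=0,\qquad S_i^\top B_0S_j=0\quad(i,j\in\{1,2\}).$$

To do so, choose $S_1$ first. The first two requirements each cost at most $k$ dimensions of $V_i$. For $S_2$, orthogonality to $S_1$ costs at most $a$ more. At least $2a$ dimensions remain, and (F5) applies.

By (F6) inside $V_i$, there is $S_i'$ with columns in $V_i$ such that $S_i'^\top S_i=I$ and $S_i'^\top P_i=0$. Since the supports are disjoint, also $S_i'^\top P_0=0$ and $S_i'^\top S_{3-i}=0$. Put

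$$\ell(X,W)=\big(B_0(S_1X+S_2W),\ 0\big),\qquad e(E)=S_1'ES_2'^\top+S_2'E^\top S_1'^\top .$$

The matrix $e(E)$ is symmetric and has zero diagonal. Along $\ell$, we have $P=P_0+S_1X+S_2W$. So $P^\top B_0P$ is constant, and $H$ stays zero. Finally, $S_1'^\top P=X$ and $S_2'^\top P=W$, so (4) gives $\partial_BH[e(E)]=X^\top EW+W^\top E^\top X$. ∎

## 6 The cost of dynamic graph regression under least squares error

We now combine the lemmas. The real points of a proper algebraic subset form a null set, so Lemma 3 applies to almost every real instance. All constants hidden in $\Omega(\cdot)$ below are absolute.

**Theorem 1.** *Let $n,m\ge8$ and $1\le K\le\min(n,m)$. There is a real $n\times m$ matrix $M$ with the following property, for $b=e_1$. Every update algorithm that receives $K$ pairs of update vectors and returns the first coordinate of $(M+CD^\top)^\dagger b$ has worst-case cost*

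$$\Omega\big(\underline{\mathrm R}(n,K,m)\big).$$

*Consequently, the optimal cost of maintaining the solution under rank-$K$ updates is $\Theta(nm)$ for constant $K$. For $K=\lceil n^\kappa\rceil$ and $m=\lceil n^\mu\rceil$, it is $n^{\omega(1,\kappa,\mu)+o(1)}$.*

*Proof.* The required output is the $(1,1)$ entry of the new pseudoinverse. Transposing the matrix does not change this entry, so we may assume $n\ge m$. Put

$$r=\lfloor m/2\rfloor,\quad a=\lfloor n/8\rfloor,\quad c=\lfloor m/8\rfloor,\quad k=\min(K,c).$$

Then $r\ge k+c$ and $r+2k+2a\le m/2+m/4+n/4\le n$, so Lemma 4 applies. Choose a real $B$ outside the exceptional set of Lemma 3, and consider the updates

$$M=[B\ \ 0\ \ 0]\ \longrightarrow\ [B\ \ U\ \ 0],\qquad U\in\mathbb R^{n\times k}. \tag{5}$$

The update vectors are the columns of $U$ and fixed unit vectors. The output is $([B\ \ U]^\dagger)_{11}$. By Lemma 3 and Remark 1, the cost is at least $\underline{\mathrm R}(a,k,c)/18$ for almost every $U$. Since $n\le16a$, $K\le16k$ and $m\le16c$, fact (F1) gives the lower bound.

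For the upper bounds, we maintain $M$ and $M^\dagger$ by Lemma 1 and then multiply by $b$. The last two claims follow from (F1) and (F2). ∎

**Theorem 2.** *Let $n\ge10$ and $1\le K\le n$. Embed weighted undirected graphs by their adjacency matrices, and let $b=e_1$. For almost every positive weighting of the complete graph on $n$ nodes, every update algorithm for inserting up to $K$ nodes has worst-case cost $\Omega(\underline{\mathrm R}(n,K,n))$, even if it returns only the first coordinate of the solution. This remains true if the $l_2$ norm is replaced by any other norm.*

*Under the $l_2$ norm, the optimal cost is $\Theta(n^2)$ for one node and $n^{\omega(1,\kappa,1)+o(1)}$ for $\lceil n^\kappa\rceil$ nodes.*

*Proof.* Put $a=\lfloor n/10\rfloor$ and $k=\min(K,a)$, and insert $k$ nodes with positive edge weights $(U,Z)$. If $B$ is invertible, the matrix $A$ of Lemma 5 is invertible for almost every $(U,Z)$. Then $A^{-1}b$ is the unique optimal solution under every norm, and its first coordinate is $(A^{-1})_{11}$.

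Lemmas 3 and 5 and Remark 1 give cost at least $\underline{\mathrm R}(a,k,a)/18$ for almost every $(U,Z)$. Since $n\le20a$ and $K\le20k$, the lower bound follows from (F1).

For the upper bound, we pad the matrix with $K$ zero rows and columns. The insertion is then an update of rank at most $2K$, and Lemma 1 applies. ∎

Both lower bounds also hold for amortized cost. We can alternate a hard update with its reversal, and Remark 1 applies to every hard update regardless of the history. Theorem 2 also limits any extension to least absolute deviation, which [1] proposes as future work.

The next corollary says how far the constant $K$ of [1] can be raised. It follows directly from the two theorems and the definition of $\alpha$.

**Corollary 1.** *Let $m=n$ and $0\le\kappa\le1$. Updates of rank $\lceil n^\kappa\rceil$ can be processed with $n^{2+o(1)}$ operations if and only if $\kappa\le\alpha$. The same holds for inserting $\lceil n^\kappa\rceil$ nodes under the adjacency embedding.*

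By [19, 20], the feasible range includes $K=\sqrt n$. If the announced equality $\alpha=1/2$ holds, then $\sqrt n$ is the threshold, and every larger fixed power of $n$ needs polynomially more than $n^2$ operations.

Theorem 1 concerns algorithms that accept arbitrary update vectors, as the algorithm of [1] does. An algorithm designed for one particular embedding can face the same bound.

**Corollary 2.** *Let $n\ge m\ge8$ and $3\le K\le m$. In each of the following cases, there is an explicit $n\times m$ embedding of update rank $K$ for which one update costs $\Omega(\underline{\mathrm R}(n,K,m))$:*

1. *a node insertion in a directed graph with at most $K$ weights per edge;*
2. *an edge weight change in an ordinary weighted directed graph.*

*Proof.* We allow loops and consider graphs with at least $m$ nodes. Take $r,a,c$ as in Theorem 1, and put $k=\min(K-1,c)$, so that still $K\le16k$. In both cases, the first $r$ columns of the embedding are the first $r$ columns of the weighted adjacency matrix. The next $k$ columns are defined below, and the rest are zero. Each operation in Definition 1 will then have rank at most $\max(k+1,3)\le K$.

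*Case 1.* Each edge has weights numbered $0,\dots,k$, and the adjacency matrix uses weight $0$. Column $r+j$ lists the out-degrees of the nodes under weight $j$. Start with weights $1,\dots,k$ equal to zero on all edges. Insert a node that has only incoming edges, where the edge from node $i$ has $j$-th weight $U_{ij}$. This adds a zero row and performs the update (5).

*Case 2.* Let $t$ be the total edge weight, and let the $p_{ij}$ be distinct primes. The $k$ columns are

$$\Phi(t)_{ij}=p_{ij}^{\,t-1}-1 .$$

The embedding can supply its update vectors with $O(nK)$ operations and exponentials. Choose a positive $B$ outside the exceptional set, with entries summing to less than $1$. Add one edge into node $n$ that brings $t$ to $1$. Reweighting this edge performs (5) with $U=\Phi(t)$.

The algorithm receives the new weight $s$ and the matrix $\Phi(t)$, where $t-s$ is constant. By unique factorization, a nonzero polynomial in these inputs becomes a sum $\sum_\nu\pi_\nu(s)\nu^s$, with distinct positive integers $\nu$ and nonzero polynomials $\pi_\nu$. Such a sum has only countably many zeros.

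One of the countably many programs of the algorithm is used for uncountably many $s$. It therefore computes $([B\ \ U]^\dagger)_{11}$ with $s$ and $U$ as independent variables. Replace $s$ by a constant for which no divisor in the program vanishes identically. Lemmas 3 and 4 and (F1) now give the bound. ∎

Finally, the case $K=m$ determines the cost of the pre-processing phase itself.

**Corollary 3.** *For $n\ge m\ge8$, computing one coordinate of an exact $n\times m$ least squares solution from scratch takes $\Omega(\underline{\mathrm R}(m,n,m))$ operations. This is tight in the exponent.*

*Proof.* A static algorithm can be run directly on the new matrix in (5), so the lower bound of Theorem 1 applies with $K=m$. For the upper bound, apply Lemma 1 to the update $0\to M=M\cdot I_m^\top$. ∎

## 7 Conclusion

We showed that an exact rank-$K$ update of graph regression has the same exponent as an $n\times K\times m$ matrix product. This holds even if only one coefficient is wanted and pre-processing is free. Hence the $O(nm)$ bound of [1] and its $O(n^2)$ bound for node insertion are optimal. For square embeddings, the constant rank in [1] can be raised to $n^\alpha$ at a subpolynomial loss, and to no larger power of $n$.

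Our bounds concern exact answers for real weights, computed with the four arithmetic operations. They do not cover approximate answers, unweighted graphs, or update procedures that take square roots or evaluate other non-rational functions. They also do not determine the cost of a single edge change for the adjacency matrix, or of inserting one high-degree node for the Laplacian.
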